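# A Short Proof of the Convergence Rates of Sliced Inverse Regression With High-Dimensional Covariates

Claude

*Autonomous unpublished manuscript*

Sliced inverse regression estimates a dimension-reduction subspace from an average of within-slice covariance matrices. Zhu, Miao, and Peng (2006) studied this average for a fixed number of points per slice, under moment, total variation, and tail conditions. They showed that its Frobenius error is $O_p(pn^{-1/2})$, and almost surely $o(pn^{-1/4}\log n)$, if the dimension $p$ grows slowly enough with the sample size $n$. We give a short, self-contained proof of their theorem. Centering each slice at its conditional mean given the responses leaves two averages of conditionally or unconditionally independent terms, and a bias that is bounded by telescoping. One moment inequality then yields both rates. The restrictions on the growth of $p$ are not needed for the rates to hold, although the rates tend to 0 only when $p$ is small enough.

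KEY WORDS: Convergence rate; Dimension reduction; Moment inequality; Sliced inverse regression; Total variation.

## 1. INTRODUCTION

A regression with many covariates becomes manageable when the response $y$ depends on $\mathbf x=(x_1,\ldots,x_p)^T$ only through a few linear combinations, so that

$$y\perp\!\!\!\perp \mathbf x\mid(\boldsymbol\beta_1^T\mathbf x,\ldots,\boldsymbol\beta_K^T\mathbf x).\tag{1}$$

The smallest span of such vectors $\boldsymbol\beta_k$, when it exists, is the central dimension-reduction (CDR) space (Cook 1998). Li (1991) proposed sliced inverse regression (SIR) to estimate it. One version of SIR sorts the sample by $y$, cuts it into slices of $c$ points, and estimates $\boldsymbol\Lambda_p=E\{\operatorname{cov}(\mathbf x|y)\}$ by the average of the sample covariance matrices of the slices.

For fixed $p$, Hsing and Carroll (1992) proved root-$n$ consistency of this estimate when $c=2$, and Zhu and Ng (1995) treated other values of $c$. Zhu, Miao, and Peng (2006), hereafter ZMP, allowed $p$ to diverge. Their main result, their theorem 1, gives weak and strong rates for fixed $c$ under moment, total variation, and tail conditions.

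Later work on high-dimensional SIR uses different hypotheses. Lin, Zhao, and Liu (2018) obtained operator-norm bounds for sub-Gaussian covariates under a sliced stability condition, with few slices. Huang, Tian, and Lin (2023) weakened the stability condition. Tan, Wang, Zhang, Liu, and Cook (2018) gave an entrywise bound for $c=2$, with sub-Gaussian covariates and a bounded response. These results do not contain the theorem of ZMP, and the original proof is the only one we know under its hypotheses.

That proof writes $\mathbf x$ as the inverse regression curve plus a residual and expands the estimate into four terms. Controlling them takes Kronecker product and eigenvalue calculations, tail bounds for order statistics, a subsequence argument for the largest residual, a fourth-moment calculation, and a strong law. A second pass gives the weak rate.

We do not separate the curve from the residual. Given the responses, the slices are independent, and the conditional mean of the estimate is an iid average plus an explicit bias. There is no cross term to estimate, and two short lemmas suffice. The first is a moment bound for independent sums. The second bounds the variation of the curve along the sample by a pathwise inequality.

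The ingredients have precedents. Conditional independence given the responses goes back to Yang (1977) and is central to Hsing and Carroll (1992), whose smoothness conditions also separate a compact interval from the tails. Klein and Rochet (2023) used the same conditioning for rank-based Sobol indices. The formula for the conditional mean of a squared difference is classical in matched-pair designs (see Imai 2008) and in variance estimation. Aronow and Lopatto (2026), for example, bounded the conditional bias and variance of disjoint pairs in a scalar homoscedastic model. Neykov, Lin, and Liu (2015) proved a population analog of our bias bound. Our first lemma is a vector version of a known inequality (Dharmadhikari and Jogdeo 1969). The contribution here is to combine these ideas into a short proof of the full theorem.

Section 2 defines the estimate. Section 3 states the result and compares it with that of ZMP. The Appendix contains the complete proof.

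## 2. A BRIEF REVIEW OF SLICED INVERSE REGRESSION

Write $\boldsymbol\Sigma_{\mathbf x}=\operatorname{cov}(\mathbf x)$, $\mathbf m(y)=E(\mathbf x|y)$, and $\boldsymbol\Gamma(y)=\operatorname{cov}(\mathbf x|y)$. Then

$$\boldsymbol\Lambda_p=E\boldsymbol\Gamma(y),\qquad \operatorname{cov}\{\mathbf m(y)\}=\boldsymbol\Sigma_{\mathbf x}-\boldsymbol\Lambda_p .$$

Under (1) and the linearity condition of Li (1991), the columns of $\boldsymbol\Sigma_{\mathbf x}^{-1}(\boldsymbol\Sigma_{\mathbf x}-\boldsymbol\Lambda_p)$ lie in the CDR space. This motivates estimating the two matrices, but neither assumption is used below.

Let $(y_i,\mathbf x_i)$, $i=1,\ldots,n$, be iid copies of $(y,\mathbf x)$, and let $\widehat{\boldsymbol\Sigma}_{\mathbf x}$ be the sample covariance matrix of the $\mathbf x_i$, with divisor $n$ or $n-1$. Order the responses as $y_{(1)}\le\cdots\le y_{(n)}$, breaking ties by index. For an integer $2\le c\le n$, let $I_1$ contain the indices of the first $c$ responses in this order, $I_2$ those of the next $c$, and so on. This gives $H=\lceil n/c\rceil$ slices. The estimate of $\boldsymbol\Lambda_p$ is

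$$\widehat{\boldsymbol\Lambda}_p=\frac1H\sum_{h=1}^H\mathbf S_h,\qquad 
\mathbf S_h=\frac1{c-1}\sum_{i\in I_h}(\mathbf x_i-\bar{\mathbf x}_h)(\mathbf x_i-\bar{\mathbf x}_h)^T,\tag{2}$$

where $\bar{\mathbf x}_h$ is the mean of slice $h$. If the last slice has $s<c$ points, we replace $c$ by $s$ in $\mathbf S_H$, and set $\mathbf S_H=\mathbf 0$ when $s=1$. The proof also covers the convention of discarding an incomplete slice.

## 3. ASYMPTOTIC BEHAVIOR OF THE SLICING ESTIMATE WITH LARGE $p$

The dimension $p$ and the law of $(y,\mathbf x)$, and hence $\mathbf m$, may depend on $n$. Almost sure statements hold for any joint distribution of the samples of different sizes. The norm $\|\cdot\|$ is the Euclidean norm for vectors and the Frobenius norm for matrices.

We use the smoothness notions of ZMP. The curve $\mathbf m$ has *total variation of order $r$* if, for every $B>0$,

$$v_n(B):=\sup_{-B\le t_1\le\cdots\le t_n\le B}\ \sum_{i=1}^{n-1}\|\mathbf m(t_{i+1})-\mathbf m(t_i)\|=o(n^r\sqrt p).\tag{3}$$

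For a nondecreasing function $M:\mathbb R\to\mathbb R$, the curve is *nonexpansive in the metric of $M$ on both sides of $B_0$* if its components satisfy

$$|m_j(t)-m_j(s)|\le|M(t)-M(s)|,\qquad j=1,\ldots,p,\tag{4}$$

whenever $s$ and $t$ both lie in $(-\infty,-B_0]$ or both lie in $[B_0,\infty)$.

**Theorem 1.** Suppose that the following conditions hold, where $l$, $C_1$, $r$, $W_1$, $W_2$, $B_0$, and $M$ do not depend on $n$:

(A) $\max_{j\le p}E|x_j|^l\le C_1$ for some $l\ge4$.

(B) $\mathbf m$ has total variation of order $r>0$.

(C) $y$ is stochastically larger than a random variable $W_2$ and stochastically smaller than a random variable $W_1$.

(D) $\mathbf m$ is nonexpansive in the metric of $M$ on both sides of some $B_0>0$, and $E|M(W_k)|^l<\infty$ for $k=1,2$.

(i) For each even integer $q$ with $2\le q\le l/2$, there is a constant $b$ such that, for all large $n$ and all $2\le c\le n$,

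$$\big(E\|\widehat{\boldsymbol\Lambda}_p-\boldsymbol\Lambda_p\|^q\big)^{1/q}\le bp\left(\frac1{\sqrt H}+\frac{n^{2r}+n^{2/l}}H\right),\tag{5}$$

$$\big(E\|\widehat{\boldsymbol\Sigma}_{\mathbf x}-\boldsymbol\Sigma_{\mathbf x}\|^q\big)^{1/q}\le \frac{bp}{\sqrt n}.\tag{6}$$

(ii) Let $c\ge2$ be fixed and $r\le1/4$. Then, for any sequence of dimensions $p$, both

$$\|\widehat{\boldsymbol\Lambda}_p-\boldsymbol\Lambda_p\|\qquad\text{and}\qquad\|(\widehat{\boldsymbol\Sigma}_{\mathbf x}-\widehat{\boldsymbol\Lambda}_p)-(\boldsymbol\Sigma_{\mathbf x}-\boldsymbol\Lambda_p)\|$$

are $O_p(pn^{-1/2})$. If $l\ge8$, both are also $o(pn^{-1/4}\log n)$ almost surely.

*Remark 1.* Theorem 1 of ZMP has the conclusions of part (ii). It assumes (A)–(D) and fixed $c$, together with $r<1/4$ and $lr>2$. It further requires $p=o(n^{\min\{1/2,\,1-2/l-2r\}})$ for the weak rate and $p=o(n^{1/4}/\log n)$ for the strong rate. Because $r<1/4$ and $lr>2$ force $l>8$, part (ii) contains their theorem in full. It also shows that four moments suffice for the weak rate.

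*Remark 2.* The exponent $1-2/l-2r$ in ZMP comes from their bound $O_p(p^{3/2}n^{-1+1/l+r})$ on the cross term between the curve and the residuals. That term has conditional mean 0 given the responses. In our proof it stays inside the conditionally centered slices, where condition (A) alone controls it. Conditions (B)–(D) enter only through the bias.

*Remark 3.* For fixed $c$ and $r\le1/4$, the order $pn^{-1/2}$ in (5) cannot be improved. Let $\mathbf x\sim N(\mathbf 0,\mathbf I_p)$ be independent of $y$, and let $n=cH$. Then $(n-H)\widehat{\boldsymbol\Lambda}_p$ is Wishart with $n-H$ degrees of freedom, so

$$E\|\widehat{\boldsymbol\Lambda}_p-\mathbf I_p\|^2=\frac{p(p+1)}{n-H}.$$

*Remark 4.* In their remark 4, ZMP suggested that consistency may persist when $c$ grows slowly along with $p$. Under (A)–(D) with $r\le1/4$, inequality (5) gives an error of $O_p(cpn^{-1/2})$. The estimate is therefore consistent whenever $cp=o(n^{1/2})$. We do not claim that this dependence on $c$ is sharp.

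## APPENDIX: PROOF OF THE THEOREM

### A.1 Notation

Write $\mathbf Y=(y_1,\ldots,y_n)$ and $\|Z\|_q=(E\|Z\|^q)^{1/q}$. For a vector $\mathbf u$, put $\mathbf u^{\otimes2}=\mathbf u\mathbf u^T$, so that $\|\mathbf u^{\otimes2}\|=\|\mathbf u\|^2$. The letter $b$ denotes a constant that may change from line to line but does not depend on $n$, $p$, or $c$.

Condition (A), Minkowski's inequality, and Jensen's inequality give

$$\|\mathbf x^{\otimes2}\|_{l/2}\le bp,\qquad\|\boldsymbol\Gamma(y)\|_{l/2}\le bp.\tag{A.1}$$

The second bound uses $\|\boldsymbol\Gamma(y)\|\le\operatorname{tr}\boldsymbol\Gamma(y)\le E(\|\mathbf x\|^2|y)$. Also, for identically distributed $\xi_1,\ldots,\xi_n$ and $t\ge1$, bounding a maximum by a sum gives

$$\big\|\max_i|\xi_i|\big\|_t\le n^{1/t}\|\xi_1\|_t.\tag{A.2}$$

### A.2 Lemmas

**Lemma A.1.** Let $Z_1,\ldots,Z_N$ be independent random vectors or matrices with finite $q$th moments, where $q\ge2$ is even. Then

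$$E\Big\|\frac1N\sum_{i=1}^N(Z_i-EZ_i)\Big\|^q\le\frac{q^q}{N^{q/2}}\cdot\frac1N\sum_{i=1}^NE\|Z_i\|^q.$$

*Proof.* Put $U_i=Z_i-EZ_i$ and expand

$$\Big\|\sum_iU_i\Big\|^q=\sum_{i_1,\ldots,i_q}\langle U_{i_1},U_{i_2}\rangle\cdots\langle U_{i_{q-1}},U_{i_q}\rangle.$$

A term has mean 0 if some index occurs in it exactly once. Each remaining tuple uses at most $q/2$ distinct indices, so there are at most $N^{q/2}(q/2)^q$ such tuples. By the Cauchy–Schwarz and arithmetic–geometric mean inequalities, each term is at most $q^{-1}\sum_{k=1}^q\|U_{i_k}\|^q$. The set of remaining tuples is invariant under permutations of $\{1,\ldots,N\}$, so every $i$ receives the same total weight when these bounds are added. Hence

$$E\Big\|\sum_iU_i\Big\|^q\le N^{q/2}(q/2)^q\cdot\frac1N\sum_iE\|U_i\|^q.$$

Finally, $E\|U_i\|^q\le2^qE\|Z_i\|^q$. ∎

**Lemma A.2.** Let $V=\sum_{i=1}^{n-1}\|\mathbf m(y_{(i+1)})-\mathbf m(y_{(i)})\|$. Under (B)–(D), for all large $n$,

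$$\|V\|_l\le b\sqrt p\,(n^r+n^{1/l}).$$

*Proof.* Let $t^*$ denote the point of $[-B_0,B_0]$ nearest to $t$. For $s\le t$,

$$\|\mathbf m(t)-\mathbf m(s)\|\le\|\mathbf m(t^*)-\mathbf m(s^*)\|+\sqrt p\,\{M(t)-M(s)\}.$$

If $s$ and $t$ lie in the same tail, this follows from (4). Otherwise $s\le s^*\le t^*\le t$, and it follows by applying (4) to whichever of the steps $[s,s^*]$ and $[t^*,t]$ have positive length.

Sum this inequality over consecutive order statistics. The points $y_{(i)}^*$ are ordered and lie in $[-B_0,B_0]$, and the terms in $M$ telescope. Thus

$$V\le v_n(B_0)+2\sqrt p\,\max_i|M(y_i)|.$$

By (B), $v_n(B_0)\le n^r\sqrt p$ for large $n$. The positive and negative parts of $M$ are monotone, so (C) gives

$$E|M(y)|^l\le E|M(W_1)|^l+E|M(W_2)|^l\le b.$$

Now apply (A.2) with $t=l$. ∎

### A.3 Proof of Theorem 1

*The Proof of Part (i).* Suppose first that $n=cH$. A sample covariance matrix is an average over pairs:

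$$\mathbf S_h=\binom c2^{-1}\sum_{\{i,j\}\subset I_h}\tfrac12(\mathbf x_i-\mathbf x_j)^{\otimes2}.\tag{A.3}$$

Given $\mathbf Y$, the sets $I_h$ are fixed and the $\mathbf x_i$ are independent, with means $\mathbf m(y_i)$ and covariance matrices $\boldsymbol\Gamma(y_i)$. Therefore the $\mathbf S_h$ are conditionally independent, and for $i\ne j$,

$$E\{(\mathbf x_i-\mathbf x_j)^{\otimes2}|\mathbf Y\}=\boldsymbol\Gamma(y_i)+\boldsymbol\Gamma(y_j)+\{\mathbf m(y_i)-\mathbf m(y_j)\}^{\otimes2}.$$

Averaging over pairs and slices gives $E(\widehat{\boldsymbol\Lambda}_p|\mathbf Y)=\bar{\boldsymbol\Gamma}+\mathbf R$. Here $\bar{\boldsymbol\Gamma}=n^{-1}\sum_i\boldsymbol\Gamma(y_i)$, and $\mathbf R$ is the estimate (2) computed from the $\mathbf m(y_i)$ in place of the $\mathbf x_i$. Thus

$$\widehat{\boldsymbol\Lambda}_p-\boldsymbol\Lambda_p=\frac1H\sum_{h=1}^H\{\mathbf S_h-E(\mathbf S_h|\mathbf Y)\}+(\bar{\boldsymbol\Gamma}-\boldsymbol\Lambda_p)+\mathbf R.\tag{A.4}$$

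Steps a–c bound these three terms.

**a. The centered slices.** By (A.3), $\|\mathbf S_h\|\le(2/c)\sum_{i\in I_h}\|\mathbf x_i\|^2$. Convexity gives

$$\sum_h\|\mathbf S_h\|^q\le\frac{2^q}c\sum_{i=1}^n\|\mathbf x_i\|^{2q}.$$

The right side does not involve the ordering, and by (A.1) its mean is at most $bHp^q$. Apply Lemma A.1 conditionally on $\mathbf Y$ and take expectations. The first term of (A.4) then has $L^q$ norm at most $bp/\sqrt H$.

**b. The iid average.** The matrices $\boldsymbol\Gamma(y_i)$ are iid with mean $\boldsymbol\Lambda_p$. Lemma A.1 and (A.1) give

$$\|\bar{\boldsymbol\Gamma}-\boldsymbol\Lambda_p\|_q\le bp/\sqrt n\le bp/\sqrt H.$$

**c. The bias.** Let $V_h$ be the sum of the increments in $V$ that have both endpoints in slice $h$. Then $\sum_hV_h\le V$, and $\|\mathbf m(y_i)-\mathbf m(y_j)\|\le V_h$ for $i,j\in I_h$. By the pair formula (A.3),

$$\|\mathbf R\|\le\frac1{2H}\sum_hV_h^2\le\frac{V^2}{2H}.$$

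Because $2q\le l$, Lemma A.2 gives $\|\mathbf R\|_q\le bp(n^{2r}+n^{2/l})/H$. This proves (5) when $n=cH$.

**d. An incomplete last slice.** If $c$ does not divide $n$, let $\widehat{\boldsymbol\Lambda}_p'$ and $\bar{\boldsymbol\Gamma}'$ be the averages of the $\mathbf S_h$ and of the $\boldsymbol\Gamma(y_i)$ over the $H-1\ge H/2$ complete slices. Steps a and c, applied to these slices, bound $\|\widehat{\boldsymbol\Lambda}_p'-\bar{\boldsymbol\Gamma}'\|_q$ by the right side of (5). Step b is unchanged.

Deleting a fraction of at most $1/H$ of the terms of an average moves it by at most $2/H$ times the largest norm of a term. Every slice satisfies $\|\mathbf S_h\|\le2\max_i\|\mathbf x_i\|^2$, so

$$\|\widehat{\boldsymbol\Lambda}_p-\widehat{\boldsymbol\Lambda}_p'\|+\|\bar{\boldsymbol\Gamma}-\bar{\boldsymbol\Gamma}'\|\le\frac4H\max_i\|\mathbf x_i\|^2+\frac2H\max_i\|\boldsymbol\Gamma(y_i)\|.$$

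By (A.1) and (A.2) with $t=l/2$, the right side has $L^q$ norm at most $bpn^{2/l}/H$. Hence (5) holds for both $\widehat{\boldsymbol\Lambda}_p$ and $\widehat{\boldsymbol\Lambda}_p'$.

**e. The sample covariance matrix.** Let $\mathbf u_i=\mathbf x_i-E\mathbf x$, so that $\|\mathbf u_i\|_{2q}^2\le bp$ by (A.1). With divisor $n$,

$$\widehat{\boldsymbol\Sigma}_{\mathbf x}-\boldsymbol\Sigma_{\mathbf x}=\frac1n\sum_{i=1}^n(\mathbf u_i^{\otimes2}-\boldsymbol\Sigma_{\mathbf x})-\bar{\mathbf u}^{\otimes2}.$$

Lemma A.1 bounds the $L^q$ norm of the first term by $bp/\sqrt n$. With exponent $2q$, it gives $\|\bar{\mathbf u}^{\otimes2}\|_q=\|\bar{\mathbf u}\|_{2q}^2\le bp/n$. Using divisor $n-1$ adds $\widehat{\boldsymbol\Sigma}_{\mathbf x}/(n-1)$, whose $L^q$ norm is at most $bp/n$. This proves (6).

*The Proof of Part (ii).* Let $\Delta_n$ be either of the two errors. We have $H\ge n/c$, $n^{2r}\le\sqrt n$, and $n^{2/l}\le\sqrt n$. Part (i) therefore gives

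$$\|\Delta_n\|_q\le bcp/\sqrt n.$$

Taking $q=2$ shows that $\Delta_n=O_p(pn^{-1/2})$. If $l\ge8$, take $q=4$. For every $\eta>0$ and all large $n$, Markov's inequality gives

$$P\big(\Delta_n>\eta\,pn^{-1/4}\log n\big)\le\frac{bc^4}{\eta^4\,n(\log n)^4}.$$

These probabilities are summable. The Borel–Cantelli lemma, applied with $\eta=1,\tfrac12,\tfrac13,\ldots$, gives $\Delta_n=o(pn^{-1/4}\log n)$ almost surely. ∎
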